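# TWO RUNS CANNOT BOTH STAY: A SHORT PROOF OF SADDLE AVOIDANCE FOR ZO-ADANESTEROV

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ZO-AdaNesterov is a zeroth-order method with adaptive stepsizes and Nesterov momentum. It was recently shown to avoid strict saddle manifolds almost surely. That proof cites a center-stable manifold theorem, analyzes the distance to the manifold, compares the random stepsizes with a deterministic sequence, and treats two stepsize regimes separately. We give a short proof that needs none of these steps. We continue the algorithm twice, independently, from the same history. One exponential supermartingale, built from a quadratic form in the difference of the two runs, shows that with probability bounded below they do not both stay near the saddles. This yields the full theorem. It also covers $C^2$ objectives and saddle sets with no manifold structure, and it gives a deterministic escape radius. As a complement, we shorten the proof of the method's oracle complexity bounds.

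## 1 INTRODUCTION

The paper *Adaptive Stepsizes Meet Momentum: An Improved Zeroth-Order Method* (Anonymous, 2026), called **ASM** below, introduces ZO-AdaNesterov. Its Theorem 3.8 states that the iterates converge to a given compact strict saddle manifold with probability zero. We take this as its main theorem: it is the result announced there as the first of its kind, and it has the longest proof.

That proof follows the classical plan. One finds the invariant manifold along which the gradient flow can approach the saddles, and then shows that noise drives the iterates away from it. The manifold must be smooth enough for a second-order expansion, and its existence is a substantial theorem, which ASM cites. Since the statement itself involves no such object, we ask the following **question**:

*Can saddle avoidance be proved without locating the trajectories that approach the saddles?*

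### 1.1 Summary of Our Contributions

It can, by measuring one run of the algorithm against a second run.

1. **An elementary proof of the full theorem.** Appendix A proves Theorem 3.8 of ASM for all the parameters allowed there. The only tools beyond calculus and basic probability are Weierstrass approximation and Lévy's zero–one law.
2. **A stronger statement from the same proof.** We need $f\in C^2$ instead of $C^3$, and the saddle set need not be a manifold. The iterates are infinitely often outside a fixed neighborhood of it (Theorem 3.1).
3. **A shorter route to the complexity bounds.** Appendix B, which is independent of Appendix A, recovers Theorems 3.1 and 3.3 of ASM with constants that are no larger. The gain here is more modest: we rederive the energy estimates of ASM and simplify only the final moment argument.

### 1.2 Related work

**Invariant Manifolds.** The classical plan goes back to Pemantle (1990), Brandière & Duflo (1996) and Benaïm (1999). Mertikopoulos et al. (2020) and Liu & Yuan (2024) apply it to SGD and momentum methods. Barakat et al. (2020) and Gadat & Gavra (2020) apply it to adaptively preconditioned methods. Benaïm & Faure (2010) work with a $C^1$ invariant manifold under further conditions on the noise, and Raimond & Tarrès (2023) give general nonconvergence theorems.

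More recently, Muşat & Boumal (2026) prove a nonautonomous center-stable set theorem for deterministic methods. Qiu et al. (2026) replace noise excitation by random initialization, using a pathwise Lyapunov–Perron construction. Their hypotheses are not comparable with ours. We know of no earlier proof of the present theorem other than that of ASM.

| Proof | Stepsizes | Limit excluded | Geometric input |
|---|---|---|---|
| Raimond & Tarrès, Thm. 2.3.1 | deterministic, square-summable | compact invariant set | invariant manifold and Benaïm's Lyapunov function |
| Qiu et al., Thm. 2.14 | deterministic | a point | Lyapunov–Perron construction |
| ASM, Thm. 3.8 | adaptive | compact manifold, $f\in C^3$ | $C^2$ center-stable manifold and tubular distance |
| **This paper** | adaptive | compact set, $f\in C^2$ | a field of quadratic forms |

Table 1: Ingredients of almost sure avoidance proofs.

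**Ideas We Borrow.** Showing that one of two trajectories must escape is the idea behind the finite-time analyses of Jin et al. (2017; 2019) and Fang et al. (2019). Their trajectories share or reflect their noise and use a common constant stepsize. Ours are independent and have different random stepsizes.

Indefinite quadratic forms are a standard way to express hyperbolicity (Lewowicz, 1980; Araujo & Salgado, 2012), and Benaïm (1999) also smooths the field of unstable directions. Exponential supermartingales are classical (Freedman, 1975). Ending with Lévy's law is standard in this subject; see Benaïm & Faure (2010, Lemma 3.7) and ASM. The auxiliary sequence $z_n$ below is the one used in ASM. The Hölder step in Appendix B follows Li & Orabona (2019) and Ward et al. (2018), and tangent-line bounds on the accumulator are common in analyses of AdaGrad.

## 2 SETUP AND ALGORITHMS

### 2.1 Setup

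Let $f(x)=\mathbb E_\xi[F(x,\xi)]$ on $\mathbb R^d$. We keep the assumption numbers of ASM.

**Assumption 1.** For every $\xi$, the map $\nabla F(\cdot,\xi)$ is $M$-Lipschitz.

**Assumption 2.** For every $x$, $\mathbb E_\xi\|\nabla F(x,\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3.** For every $\xi$, the function $F(\cdot,\xi)$ is $L$-Lipschitz.

Under Assumption 1 and either of the other two, dominated convergence gives $\nabla f=\mathbb E_\xi\nabla F$. Hence $\nabla f$ is $M$-Lipschitz.

A *strict saddle set* is a nonempty compact set $\mathcal S$ of critical points of $f$ such that:

- $f$ is $C^2$ near $\mathcal S$;
- for some $c_->0$ and every $s\in\mathcal S$, the matrix $\nabla^2f(s)$ has a negative eigenvalue, and all its negative eigenvalues are at most $-c_-$.

Every strict saddle manifold in the sense of ASM is a strict saddle set.

### 2.2 Algorithms

Fix $a,b,\mu_1>0$, $\theta\in(0,1)$, $\epsilon\in[0,\frac12]$ and a batch size $m$. Put $p=\frac12+\epsilon$, $q=1-\theta$ and $\mu_n=\mu_1/n$. The gradient estimator is

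$$
g(x,\mu)=\frac{d}{m\mu}\sum_{i=1}^m\big(F(x+\mu u_i,\xi_i)-F(x,\xi_i)\big)u_i ,
$$

where all samples are independent and the $u_i$ are uniform on the unit sphere. Starting from $x_1=w_1=w_0$, ZO-AdaNesterov computes $g_n=g(x_n,\mu_n)$ with a fresh batch and sets

$$
\eta_n=\frac{a}{\big(b+\sum_{i<n}\|g_i\|^2\big)^{p}},\qquad
w_{n+1}=x_n-\eta_ng_n,\qquad x_{n+1}=w_{n+1}+\theta(w_{n+1}-w_n).
$$

Let $\mathcal F_{n-1}$ be the history before step $n$, and write $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_{n-1}]$. Let $f_\mu(x)$ be the average of $f$ over the ball of radius $\mu$ about $x$. The divergence theorem (see Flaxman et al., 2005) and smoothness give

$$
\mathbb E[g(x,\mu)]=\nabla f_\mu(x),\qquad \|\nabla f_\mu(x)-\nabla f(x)\|\le M\mu. \tag{1}
$$

Finally, set $v_n=w_n-w_{n-1}$, $z_n=w_n+\theta v_n/q$ and $\alpha_n=\eta_n/q$. Substitution shows that

$$
v_{n+1}=\theta v_n-\eta_ng_n,\qquad z_{n+1}=z_n-\alpha_ng_n,\qquad
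x_n=w_n+\theta v_n=z_n-\frac{\theta^2}{q}v_n. \tag{2}
$$

## 3 MAIN RESULTS

**Technical Statement.** Three observations drive the avoidance proof.

- **The difference of two runs grows in an indefinite quadratic form.** Let $P$ project onto the negative eigenspaces of the Hessian, and consider $\|Pe\|^2-\kappa\|e\|^2$ for the difference $e$ of the runs. The gradient drift increases this form at an exponential rate. For small $\kappa$, the noise also increases it on average.
- **The run that is behind moves next.** Each run has its own clock, the sum of its stepsizes. Advancing the smaller clock keeps the two clocks within one initial stepsize of each other. No asymptotic formula for the stepsizes is needed.
- **The drift dominates the fluctuations.** After rescaling, each squared increment of the resulting potential is at most the mean increment. Its negative exponential is therefore a supermartingale, whether or not $\sum\alpha_n^2$ converges.

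### 3.1 Almost Sure Saddle Avoidance

**Assumption 4.** There are $\chi,\mu_{\rm exc}>0$ such that $\mathbb E[\langle g(x,\mu)-\nabla f_\mu(x),u\rangle^+]\ge\chi$ for all $x$, all unit vectors $u$ and all $0<\mu\le\mu_{\rm exc}$.

The following theorem is proved in Appendix A.

**Theorem 3.1.** *Let Assumptions 1, 3 and 4 hold, and let $\mathcal S$ be a strict saddle set. For all $a,b,\mu_1>0$, $\epsilon\in[0,\frac12]$ and $\theta\in(0,1)$, there is a deterministic $\rho>0$ such that*

$$
\limsup_{n\to\infty}\operatorname{dist}(w_n,\mathcal S)\ge\rho\quad\text{almost surely.}
$$

*In particular, $\mathbb P(\operatorname{dist}(w_n,\mathcal S)\to0)=0$.*

**Remark 3.2.** The last assertion contains Theorem 3.8 of ASM. It includes both endpoints of the range of $\epsilon$, and Hessians with additional zero eigenvalues.

### 3.2 Oracle Complexity in Expectation

Suppose here, as in ASM, that $f$ attains its minimum $f^*$ at some $x^*$. With $h=a/b^p$, define

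$$
\kappa_{\rm N}=\frac{4Mh}{q}+\frac{4M^2\theta^4h^2}{q^4},\qquad
\kappa_{\rm C}=\frac{8Mh}{q}+\frac{8M^2\theta^2h^2}{q^2}.
$$

Solving $\kappa_{\rm N}<1$ and $\kappa_{\rm C}<1$ for $a$ gives exactly the thresholds of ASM. The next theorem is proved in Appendix B.

**Theorem 3.3.** *Let Assumptions 1 and 2 hold. Let $r=\frac12-\epsilon>0$, $\mu_1\le1/d$ and $m=\lceil d\max\{1,2\sigma^2T\}\rceil$.*

*(i) If $\kappa_{\rm N}<1$ and $\hat n$ is an independent uniform index in $\{1,\dots,T\}$, then $\mathbb E\|\nabla f(w_{\hat n})\|^{2r}\le(K_2/T)^r$.*

*(ii) If $f$ is convex and $\min\{\kappa_{\rm N},\kappa_{\rm C}\}<1$, then $\bar w_T=\frac1T\sum_{n\le T}w_n$ satisfies $\mathbb E[(f(\bar w_T)-f^*)^r]\le(K_1/T)^r$.*

*The constants $K_1,K_2$ do not depend on $m,T,\sigma,\mu_1,d$, and are at most those of ASM.*

A run uses $2mT$ function values. For accuracy $\delta$, this gives $\mathcal O(d/\delta^2+d\sigma^2/\delta^4)$ evaluations in case (i) and $\mathcal O(d/\delta+d\sigma^2/\delta^2)$ in case (ii).

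## 4 CONCLUSION

Saddle avoidance for ZO-AdaNesterov follows from a one-step estimate for two independent runs. All it needs from the adaptive rule is that $1/\alpha_n$ increases to infinity with bounded increments. The proof does use bounded, exciting noise and the gap below zero in the Hessian spectrum, all of which ASM also assumes.

# APPENDIX

## A Proof of Theorem 3.1

### A.1 Properties of the algorithm

**Lemma A.1.** *There are deterministic constants $C$ and $n_0$ such that, for every history,*

$$
\|g_n\|\le C,\qquad 0\le\alpha_{n+1}^{-1}-\alpha_n^{-1}\le C, \tag{3}
$$

$$
\|z_n-w_n\|\le C\alpha_n,\qquad \|\mathbb E_ng_n-\nabla f(z_n)\|\le C\alpha_n, \tag{4}
$$

$$
\mathbb E_n[g_ng_n^\top]\succeq\chi^2I\quad\text{for }n\ge n_0. \tag{5}
$$

*Moreover, $\sum_n\alpha_n=\infty$ always, and $\alpha_n\to0$ almost surely.*

*Proof.* Assumption 3 gives $\|g_n\|\le dL$. The map $t\mapsto t^p$ is increasing and Lipschitz on $[b,\infty)$, so (3) follows. Hence $1/\alpha_n=O(n)$, which gives $\sum\alpha_n=\infty$ and $\mu_n=O(\alpha_n)$.

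By (3), $\alpha_{n-j}\le(1+C\alpha_1j)\alpha_n$ for $j<n$. Unrolling (2) therefore gives

$$
\|v_n\|\le C\alpha_n\sum_{j\ge1}\theta^{j-1}(1+C\alpha_1j)=O(\alpha_n).
$$

Together with (1) and (2), this proves (4) after enlarging $C$.

Once $\mu_n\le\mu_{\rm exc}$, every unit vector $u$ satisfies

$$
\mathbb E_n\langle g_n,u\rangle^2\ge\mathbb E_n\langle g_n-\mathbb E_ng_n,u\rangle^2\ge\chi^2
$$

by (1), Assumption 4 and Jensen's inequality. This is (5).

By (3) and (5), the event $\|g_n\|^2>\chi^2/2$ has conditional probability at least $\chi^2/(2C^2)$ at every step $n\ge n_0$. It therefore occurs infinitely often almost surely, and so $\alpha_n\to0$. □

### A.2 A quadratic form

Put $\lambda=c_-/2$.

**Lemma A.2.** *There are $\delta_0>0$ and a symmetric matrix $A(y)$ with entries polynomial in $y\in\mathbb R^d$ such that the following holds. Let $\operatorname{dist}(z,\mathcal S)\le\delta_0$ and $\|z-z'\|\le\delta_0$. Write $e=z-z'$ and $A=A(\frac{z+z'}2)$. Then*

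$$
-\langle Ae,\nabla f(z)-\nabla f(z')\rangle\ge\lambda\langle Ae,e\rangle+\|e\|^2, \tag{6}
$$

*and every random vector $g$ with $\|g\|\le C$ and $\mathbb E[gg^\top]\succeq\chi^2I$ satisfies*

$$
\mathbb E\langle Ag,g\rangle\ge C+\lambda+2. \tag{7}
$$

*Proof.* For $s\in\mathcal S$, let $H=\nabla^2f(s)$, and let $P(s)\neq0$ be the orthogonal projection onto the negative eigenspaces of $H$. The map $P$ is continuous, since $P(s)=\varphi(H)$ for a continuous $\varphi$ equal to $1$ on $(-\infty,-c_-]$ and to $0$ on $[0,\infty)$.

Let $\kappa=\chi^2/(4C^2)\le\frac14$ and $A_0(s)=P(s)-\kappa I$. On an eigenvector of $H$ with eigenvalue $t$, the matrix $-A_0(H+\lambda I)$ acts as $(1-\kappa)(-t-\lambda)$ if $t\le-2\lambda$, and as $\kappa(t+\lambda)$ if $t\ge0$. Both numbers are at least $\kappa\lambda$. Thus

$$
-\langle A_0e,(H+\lambda I)e\rangle\ge\kappa\lambda\|e\|^2,\qquad
\mathbb E\langle A_0g,g\rangle\ge\chi^2-\kappa C^2=\tfrac34\chi^2.
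$$

With their right sides halved, both bounds survive sufficiently small perturbations of $A_0$ and $H$, uniformly in $s$.

By the Weierstrass theorem, choose a symmetric polynomial matrix $A(\cdot)$ uniformly close to $A_0$ on $\mathcal S$. We have $\nabla f(z)-\nabla f(z')=\bar He$, where $\bar H$ is the average Hessian on the segment $[z',z]$. This segment lies within $2\delta_0$ of some $s\in\mathcal S$. For small $\delta_0$, uniform continuity makes $(A,\bar H)$ such a perturbation of $(A_0(s),H)$. Multiplying $A(\cdot)$ by a large constant gives (6) and (7). □

### A.3 Two runs and a one-step estimate

Fix $N\ge n_0$ and a history before step $N$. Continue the algorithm from this history twice, using two independent sequences of batches. The *clock* of a run is the sum of the stepsizes $\alpha_n$, $n\ge N$, that it has used so far.

We reveal the runs in rounds. In each round, the run with the smaller clock takes its next step, with ties going to the first run. This changes neither trajectory. The choice of run depends only on batches already revealed, so the batch used in a round is independent of the earlier rounds. Hence (3)–(5) hold for the moving run, conditionally on those rounds.

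At the start of a round, let $z,z'$ be the two positions and $\alpha,\alpha'$ the two upcoming stepsizes. Let $\tau$ be the first clock minus the second, and let $\gamma\in\{\alpha,\alpha'\}$ be the stepsize of the run about to move. Stepsizes are nonincreasing and the smaller clock advances, so in every round

$$
\alpha,\ \alpha',\ |\tau|\le\alpha_N. \tag{8}
$$

With $e=z-z'$ and $A=A(\frac{z+z'}2)$, define

$$
G=\tfrac12\big(\nabla f(z)+\nabla f(z')\big),\qquad D=e+\tau G,\qquad
\boxed{\,Y=\langle AD,D\rangle-\tau^2+\min\{\alpha,\alpha'\}.\,}
$$

The vector $D$ is the difference of the runs, corrected for their clock difference. The term $-\tau^2$ pays for the errors of this correction, and the last term makes $Y$ positive initially. A superscript $+$ denotes a value after the round, and $\mathbb E_*$ denotes expectation given the earlier rounds.

**Lemma A.3.** *There are $\delta\in(0,\delta_0]$ and $K>0$, independent of $N$ and of the history, with the following property. If a round starts with*

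$$
\operatorname{dist}(z,\mathcal S),\ \operatorname{dist}(z',\mathcal S),\ \|e\|,\ |\tau|,\ \alpha,\ \alpha'\le\delta,
$$

*then $\Delta=Y^+-(1+\lambda\gamma)Y$ satisfies*

$$
|\Delta|\le K\gamma,\qquad \Delta^2\le K\gamma\,\mathbb E_*\Delta. \tag{9}
$$

*Proof.* Exchanging the runs changes the signs of $e,\tau,D$ and preserves $Y$. We may therefore assume that the first run moves. Then $\tau\le0$, $\gamma=\alpha$, $z^+=z-\alpha g$ and $\tau^+=\tau+\alpha$. Put

$$
R=\|e\|^2+|\tau|+\alpha,\qquad Q=\langle AD,D\rangle.
$$

All $O(\cdot)$ and $o(\cdot)$ bounds below are deterministic and uniform, and $o(\cdot)$ refers to $\delta\to0$. Since $\nabla f$ vanishes on $\mathcal S$, we have $G=o(1)$, and (4) gives $\mathbb E_*g=o(1)$. Also $D-e=o(|\tau|)$, $D=o(1)$ and $\|D\|^2=O(R)$.

**Step 1: the increments of $D$ and $A$.** Since $G^+-G=O(\alpha)$,

$$
J:=D^+-D=-\alpha(g-G)+\tau^+(G^+-G)=-\alpha(g-G)+O\big(\alpha(|\tau|+\alpha)\big).
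$$

Thus $J=-\alpha g+o(\alpha)$, and by (4),

$$
\mathbb E_*J=-\tfrac\alpha2\big(\nabla f(z)-\nabla f(z')\big)+O\big(\alpha(|\tau|+\alpha)\big).
$$

The midpoint moves by $-\alpha g/2$, whose mean is $o(\alpha)$. Taylor's formula gives $A^+-A=O(\alpha)$ and $\mathbb E_*[A^+-A]=o(\alpha)$.

**Step 2: the mean of $\Delta$.** We have the exact identity

$$
Q^+-Q=2\langle AD,J\rangle+\langle AJ,J\rangle+\langle(A^+-A)D^+,D^+\rangle. \tag{10}
$$

By Step 1, the means of its three terms are

$$
\begin{aligned}
2\langle AD,\mathbb E_*J\rangle&=-\alpha\langle Ae,\nabla f(z)-\nabla f(z')\rangle+o(\alpha R),\\
\mathbb E_*\langle AJ,J\rangle&=\alpha^2\,\mathbb E_*\langle Ag,g\rangle+o(\alpha^2),\\
\mathbb E_*\langle(A^+-A)D^+,D^+\rangle&=\langle\mathbb E_*[A^+-A]D,D\rangle+O\big(\alpha^2(\|D\|+\alpha)\big)=o(\alpha R).
\end{aligned}
$$

Apply (6) and (7), and use $\langle Ae,e\rangle=Q+o(|\tau|)$. This gives

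$$
\mathbb E_*Q^+-Q\ge\lambda\alpha Q+\alpha\|e\|^2+(C+\lambda+2)\alpha^2-o(\alpha R).
$$

Because $\tau\le0$, the term $-\tau^2$ changes by exactly $2\alpha|\tau|-\alpha^2$. By (3), the term $\min\{\alpha,\alpha'\}$ decreases by at most $\alpha-\alpha^+\le C\alpha^2$. Finally, $Q\ge Y-\alpha$. Adding these contributions, we obtain for small $\delta$

$$
\mathbb E_*\Delta\ge\alpha\|e\|^2+2\alpha|\tau|+\alpha^2-o(\alpha R)\ge\tfrac12\alpha R. \tag{11}
$$

**Step 3: the size of $\Delta$.** The right side of (10) is $O(\alpha(\|D\|+\alpha))$. The other two terms of $Y$ change by $O(\alpha(|\tau|+\alpha))$, and $Y=O(R)$. Since $R\le1$ for small $\delta$, it follows that $\Delta=O(\alpha\sqrt R)$. Together with (11), this proves (9). □

### A.4 The conclusion

*Proof of Theorem 3.1.*

**Step 1: choice of $\rho$.** Let $0<\rho\le\min\{\delta,\delta/(2C)\}$, and consider a state with

$$
\operatorname{dist}(z,\mathcal S),\ \operatorname{dist}(z',\mathcal S),\ |\tau|,\ \alpha,\ \alpha'\le\rho,\qquad \delta/2<\|e\|\le\delta. \tag{12}
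$$

Both gradients have norm at most $M\rho$, so the left side of (6) is $O(\rho)$. Hence

$$
Y\le\langle Ae,e\rangle+O(\rho)\le-\frac{\delta^2}{4\lambda}+O(\rho).
$$

Fix $\rho$ so small that (12) implies $Y\le0$. Define

$$
B_N=\{\operatorname{dist}(z_n,\mathcal S)\le\rho\text{ for all }n\ge N\}.
$$

**Step 2: a supermartingale.** Fix $N\ge n_0$ and a history with $\alpha_N\le\rho$, and form the two runs. Index the rounds by $k\ge0$. Let $k_*$ be the first round at whose start either $\|e\|>\delta/2$ or one of the runs is farther than $\rho$ from $\mathcal S$. Set

$$
X_k=\frac{Y_k}{K\alpha_N}\prod_{j<k}(1+\lambda\gamma_j)^{-1}.
$$

Initially $e=0$ and $\tau=0$, so $Y_0=\alpha_N$ and $X_0=1/K$. The increments are

$$
\zeta_k:=X_{k+1}-X_k=\frac{\Delta_k}{K\alpha_N}\prod_{j\le k}(1+\lambda\gamma_j)^{-1}.
$$

The product is at most $1$ and is known at the start of round $k$. For $k<k_*$, (8) and (9) therefore give $|\zeta_k|\le1$ and $\zeta_k^2\le\mathbb E_*\zeta_k$. Since $\exp(-t)\le1-t+t^2$ for $|t|\le1$,

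$$
\mathbb E_*\exp(-\zeta_k)\le1-\mathbb E_*\zeta_k+\mathbb E_*\zeta_k^2\le1.
$$

Thus $\exp(-X_{k\wedge k_*})$ is a nonnegative supermartingale starting at $\exp(-1/K)$.

**Step 3: the probability that both runs stay.** Suppose that both runs stay within $\rho$ of $\mathcal S$ forever.

- If $k_*<\infty$, then (12) holds in round $k_*$, because one step changes $e$ by at most $C\rho\le\delta/2$. Hence $X_{k_*}\le0$.
- If $k_*=\infty$, then $Y_k$ is bounded. Some run takes infinitely many steps, so $\sum\gamma_k=\infty$ by Lemma A.1. Hence $X_k\to0$.

In both cases $\lim_k\exp(-X_{k\wedge k_*})\ge1$. The runs are independent and identically distributed given the history, so Fatou's lemma yields

$$
\mathbb P(B_N\mid\mathcal F_{N-1})^2\le\exp(-1/K)\qquad\text{on }\{\alpha_N\le\rho\}. \tag{13}
$$

**Step 4: the zero–one law.** Lévy's law states that $\mathbb P(B\mid\mathcal F_N)\to\mathbf 1_B$ almost surely for every $B\in\sigma(\bigcup_N\mathcal F_N)$. Fix $j$. We have $B_j\subseteq B_N$ for $N\ge j$, and $\alpha_N\to0$ almost surely. By (13),

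$$
\mathbf 1_{B_j}=\lim_{N\to\infty}\mathbb P(B_j\mid\mathcal F_{N-1})\le\exp\!\big(-\tfrac1{2K}\big)<1\quad\text{almost surely.}
$$

So every $B_j$ is a null event, and almost surely $\operatorname{dist}(z_n,\mathcal S)>\rho$ infinitely often. Since $\|z_n-w_n\|\le C\alpha_n\to0$, the theorem follows. □

## B Proof of Theorem 3.3

Steps 1 and 2 rederive the energy estimates of ASM. Step 3 replaces its compensator comparison and self-bounding argument (Lemmas D.7, D.16 and E.4 there) by a telescoping sum. New notation is local to this appendix, and sums run over $1\le n\le T$. Put

$$
N_\star=1+5M^2,\qquad c_v=2M^2\theta^2/q^2,\qquad \Delta_0=f(w_1)-f^*.
$$

*Proof.* **Step 1: second moments.** By Taylor's formula and $\mathbb E[uu^\top]=I/d$, the estimator with one sample has second moment at most $2d(\|\nabla f(x)\|^2+\sigma^2)+d^2M^2\mu^2/2$. Averaging $m\ge d$ independent samples and using (1) gives

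$$
\mathbb E_n\|g_n\|^2\le4\|\nabla f(x_n)\|^2+\nu_n,\qquad
\nu_n=\frac{2d\sigma^2}{m}+\Big(2+\frac{d^2}{2m}\Big)M^2\mu_n^2. \tag{14}
$$

Here $\sum\nu_n\le N_\star$, by the choice of $m$ and $\sum\mu_n^2\le2/d^2$. By induction the iterates are square-integrable, so

$$
\mathcal G=\mathbb E\sum\eta_n\|\nabla f(x_n)\|^2,\qquad \mathcal Q=\mathbb E\sum\eta_n^2\|g_n\|^2
$$

are finite. From $\eta_n\le h$, (14), and Young's convolution inequality applied to (2), we get

$$
\mathcal Q\le4h\mathcal G+h^2N_\star,\qquad \mathbb E\sum\eta_n\|v_n\|^2\le h\mathcal Q/q^2. \tag{15}
$$

**Step 2: weighted progress.** Apply the descent inequality to $z_{n+1}=z_n-\eta_ng_n/q$. Bound its linear term by $2\langle y+y',y+y''\rangle\ge\|y\|^2-\|y'\|^2-\|y''\|^2$ with $y=\nabla f(x_n)$. This gives

$$
2q\big(\mathbb E_nf(z_{n+1})-f(z_n)\big)\le-\eta_n\|\nabla f(x_n)\|^2+M^2\eta_n\Big(\frac{\theta^4}{q^2}\|v_n\|^2+\mu_n^2\Big)+\frac Mq\eta_n^2\,\mathbb E_n\|g_n\|^2.
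$$

Set $A_2=2q\Delta_0+2M^2h$ and $B_2=\kappa_{\rm N}/(4h)$. Summing and using (15), we obtain

$$
\mathcal G\le A_2+B_2\mathcal Q,\qquad (1-\kappa_{\rm N})\mathcal Q\le4hA_2+h^2N_\star. \tag{16}
$$

*Case (i).* Let $\bar{\mathcal Q}$ be the resulting bound on $\mathcal Q$. Put $\ell_n=\|\nabla f(w_n)\|^2$, which is at most $2\|\nabla f(x_n)\|^2+2M^2\theta^2\|v_n\|^2$. Then

$$
\mathbb E\sum\eta_n\ell_n\le W,\qquad \mathcal G\le cW, \tag{17}
$$

with $W=2(A_2+B_2\bar{\mathcal Q})+c_vh\bar{\mathcal Q}$ and $c=\frac12$.

*Case (ii).* Put $\ell_n=f(w_n)-f^*$. The function $\phi=f_{\mu_n}$ is convex, and $f\le\phi\le f+M\mu_n^2/2$. Let $s=\phi(w_n)-\phi(w_{n-1})$. Convexity along the line through $w_{n-1},w_n,x_n$ gives $\phi(x_n)\ge\phi(w_n)+\theta s$ and $\langle\nabla\phi(x_n),v_n\rangle\ge s$. Hence, by (2),

$$
q\langle\nabla\phi(x_n),z_n-x^*\rangle\ge q\big(\phi(w_n)-\phi(x^*)\big)+\theta s\ge\ell_n-\theta\ell_{n-1}-M\mu_n^2/2.
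$$

Expanding the squared distance to $x^*$ now gives

$$
q^2\big(\mathbb E_n\|z_{n+1}-x^*\|^2-\|z_n-x^*\|^2\big)\le-2\eta_n(\ell_n-\theta\ell_{n-1})+M\eta_n\mu_n^2+\eta_n^2\,\mathbb E_n\|g_n\|^2.
$$

Set $A_1=q\|w_1-x^*\|^2/2+h(M+\theta\Delta_0)/q$. Summing, and using that $\eta_n$ is nonincreasing, yields $\mathbb E\sum\eta_n\ell_n\le A_1+\mathcal Q/(2q)$. The bound $\|\nabla f\|^2\le2M(f-f^*)$ gives $\|\nabla f(x_n)\|^2\le4M\ell_n+2M^2\theta^2\|v_n\|^2$. With (15), it follows that

$$
\mathcal G\le4M\Big(A_1+\frac{\mathcal Q}{2q}\Big)+c_vh\mathcal Q,\qquad
(1-\kappa_{\rm C})\mathcal Q\le16MhA_1+h^2N_\star. \tag{18}
$$

At least one of (16) and (18) bounds $\mathcal Q$. Let $\bar{\mathcal Q}$ be the smallest available bound. Since $4Mh<q$, (17) holds with $W=A_1+\bar{\mathcal Q}/(2q)$ and $c=5M$.

**Step 3: removing the weights.** Define

$$
U_n=b+\sum_{i\le n}\|g_i\|^2+\sum_{n<i\le T}\nu_i.
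$$

The function $t^r$ is concave and $r-1=-p$. Its tangent-line bound and (14) give

$$
\mathbb E_nU_n^r-U_{n-1}^r\le rU_{n-1}^{-p}\big(\mathbb E_n\|g_n\|^2-\nu_n\big)\le\frac{4r}{a}\eta_n\|\nabla f(x_n)\|^2.
$$

Summing gives $\mathbb EU_T^r\le(b+N_\star)^r+4rcW/a$. Since $\eta_n\ge aU_T^{-p}$ and $r+p=1$, Hölder's inequality and (17) yield

$$
\mathbb E\Big[\Big(\sum\ell_n\Big)^r\Big]\le\Big(\frac Wa\Big)^r\Big((b+N_\star)^r+\frac{4rcW}{a}\Big)^p. \tag{19}
$$

Call the right side $K_2^r$ in case (i) and $K_1^r$ in case (ii). Dividing by $T^r$ proves (i) by concavity of $t^r$, and (ii) by convexity of $f$.

It remains to compare constants. The $r$th power of the corresponding constant of ASM is

$$
(W/a)^r\max\big\{2\mathcal L,\ 2^{1/r}(4k/r)W/a\big\}^p,
$$

with the same $W$ and with $\mathcal L\ge(b+N_\star)^r$. Here $k=2$ in case (i) and $k=4M$ in case (ii). Since $8rc\le32k\le2^{1/r}(4k/r)$, this is at least the right side of (19). □
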